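\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper]{geometry}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbf{E}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\I}{\mathbf{1}}
\newcommand{\fa}{\mathbf{a}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\sign}{sign}

\title{\bf Invertibility of subordinated Gaussian processes, with applications to discrete variations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
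Discrete variations estimators of the Hurst exponent are computed from the moduli of a filtered fractional Brownian motion. We ask whether the discarded signs can be recovered and, more generally, when a stationary Gaussian sequence $(Y_i)$ is a function of a subordinated sequence $(h(Y_i))$ with $h$ not injective. For a spectral density of order $|\lambda|^\gamma$, the answer changes at $\gamma=3$. Below this value, every measurable $h$ that is not essentially injective destroys a positive entropy per observation. Above it, the sequence $(|Y_i-b|)$ determines $(Y_i)$ almost surely for $b$ large, and an explicit criterion covers $b=0$. Consequently, the moduli produced by the usual filters of order one or two never determine a fractional Brownian path. The moduli of its fifth differences always determine it up to one global sign, and they carry asymptotically all of its Fisher information. For third differences, the answer depends on the Hurst exponent.
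\end{abstract}

\section{Introduction}

A fractional Brownian motion (fBm) with Hurst exponent $H\in(0,1)$ and scale $\sigma>0$ is a centered Gaussian process $\{X(t),t\in\RR\}$ such that $X(0)=0$ and $\E(X(t)-X(s))^2=\sigma^2|t-s|^{2H}$. A widely used way to estimate $H$ is the method of discrete variations \citep{Istas,Kent,Coeurjolly1}. The sampled path goes through a filter with $\nu$ vanishing moments, which yields a stationary Gaussian sequence $Y$. One then applies $h=|\cdot|^\beta$ or $h=\log|\cdot|$ to each term, and summarizes the subordinated sequence $h(Y)$ by a mean, a quantile \citep{Coeurjolly2} or an expectile \citep{CK}. The filtering can be undone on $\ZZ$, whereas $h$ seems to discard one sign per observation. It is natural to ask whether these signs are really lost.

Related questions have been studied in three settings. \citet{Geiger} introduce the rate of information loss of a real stationary process passed through a memoryless map, bound it, and evaluate it numerically for the modulus of a Gaussian autoregression of order one. They observe that dependence reduces the loss. In sign retrieval, exact recovery is obtained from redundant measurements, namely overcomplete frames \citep{Balan} or oversampled band-limited functions and wavelet transforms \citep{Thakur,Alaifari}. There is no such redundancy here: $(Y_1,\ldots,Y_n)$ has a positive density on $\RR^n$, so that all $2^n$ sign patterns are compatible with its moduli. Finally, \citet{Garban} prove a phase transition for the recovery of the planar Gaussian free field from its values modulo a constant. Their recovery concerns the macroscopic field, while ours concerns each individual value.

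In this paper, we locate the threshold for exact recovery. Let $f$ be the spectral density of $Y$. Theorem~\ref{thm-loss} shows that if $\int\lambda^2/f(\lambda)\,d\lambda<\infty$, then every measurable $h$ which is not injective off a null set loses a positive entropy per observation. Theorem~\ref{thm-rec} shows that $|Y|$ determines $\pm Y$ as soon as the autoregressive coefficients $\phi_j$ of $Y$ satisfy
\[
\sum_{\ell\geq1}\big(1+\phi_1^2+\cdots+\phi_\ell^2\big)^{-1/2}<1,
\]
and that $|Y-b|$ determines $Y$ for large $b$ as soon as this series converges and $f$ is bounded. For $f\asymp|\lambda|^\gamma$, the two results meet at $\gamma=3$. To our knowledge, neither side of this dichotomy was known. Linear prediction would rather suggest $\gamma=1$: for $\gamma\geq1$, each $Y_i$ is a function of the other terms \citep{Kolmogorov}, so that the loss cannot be exhibited by changing a single sign. For a filtered fBm, $\gamma=2\nu-2H-1$, and the threshold separates $\nu\leq2$ from $\nu\geq3$ for every $H$.

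Section~2 contains the two general theorems and some examples. Section~3 applies them to the fBm, derives a consequence for the estimation of $(H,\sigma)$ and examines the usual filters.

\section{Invertibility for subordinated Gaussian processes}

\subsection{Notation and preliminaries}

Let $m$ be the uniform probability on $[-\pi,\pi]$. In a spectral density, $z$ stands for $e^{i\lambda}$. Throughout this section, $Y=(Y_i)_{i\in\ZZ}$ is a centered stationary Gaussian process with variance~1 and correlation $\rho(k)=\int z^kf\,dm$, where $\log f$ is integrable. We write $Y_j^k=(Y_j,\ldots,Y_k)$, and $h(Y)$ denotes the whole sequence $(h(Y_i))_{i\in\ZZ}$. Let $T_n(f)$ be the covariance matrix of $Y_1^n$ and let $G(f)=\exp\int\log f\,dm$. By Szeg\H{o}'s theorem (see \citealp{Simon}), $G(f)$ is the variance of the innovations and
\begin{equation}\label{delta}
0\leq\delta_n:=\log\det T_n(f)-n\log G(f)=o(n).
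\end{equation}
With $c_k(f)=\int\cos(k\lambda)\log f\,dm$, define for $|z|<1$
\[
\phi(z)=\sum_{j\geq0}\phi_jz^j:=\exp\Big(-\sum_{k\geq1}c_k(f)z^k\Big),\qquad
S_\ell(f):=\sum_{j=0}^\ell\phi_j^2,\qquad
\Theta(f):=\sum_{\ell\geq1}S_\ell(f)^{-1/2}.
\]
These objects are unchanged when $f$ is multiplied by a constant. The map $f\mapsto\phi$ is multiplicative, and it sends $|1-tz|^{2d}$ to $(1-tz)^{-d}$ for $0\leq t\leq1$. The first identity below is a formula of \citet{Nakazi}.

\begin{lemma}\label{lem-pred}
Whatever the variance of $Y$, we have for $\ell\geq1$
\[
\Var(Y_0\mid Y_i,\ i\leq\ell,\ i\neq0)=\frac{G(f)}{S_\ell(f)},\qquad
\det\Cov(Y_1^\ell\mid Y_i,\ i<0)=G(f)^\ell S_\ell(f).
\]
Moreover, if $r\geq0$ is even and bounded, with $\log r$ integrable, then
\begin{equation}\label{compare}
S_\ell(rf)\geq\frac{G(r)}{\|r\|_\infty}\,S_\ell(f).
\end{equation}
\end{lemma}

\begin{proof}
The Wold decomposition of $Y$ has transfer function $1/\phi$. Given $(Y_i)_{i<0}$, the vector $Y_0^\ell$ therefore has precision matrix $F^TF/G(f)$, where $F$ is the lower triangular Toeplitz matrix with first column $(\phi_0,\ldots,\phi_\ell)$. This precision matrix has top left entry $S_\ell(f)/G(f)$ and determinant $G(f)^{-\ell-1}$, which gives both identities. The variance in the first one is an infimum of integrals $\int|P|^2f\,dm$ over a fixed set of trigonometric polynomials $P$. Replacing $f$ by $rf$ multiplies it by at most $\|r\|_\infty$, and \eqref{compare} follows.
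\end{proof}

We denote by $\Ent(U\mid V)\in[0,\infty]$ the expected Shannon entropy of the conditional law of $U$ given $V$, this entropy being infinite for a law that is not purely atomic. Further conditioning can only decrease it. A Borel function $h:\RR\to\RR$ is \emph{essentially injective} if $Y_0$ is almost surely a function of $h(Y_0)$. It is \emph{lossy} for $Y$ if there is $c>0$ such that
\[
\Ent(Y_1^n\mid h(Y))\geq cn\quad\text{for all }n\geq1.
\]
In that case $h(Y)$ does not determine $Y$, even up to a bounded number of choices. The next lemma reduces this property to finite samples.

\begin{lemma}\label{lem-loc}
Let $(L_i,W_i)_{i\in\ZZ}$ be stationary, with $L_i$ taking two values. Then for every $k\geq1$,
\[
\Ent(L_1^k\mid W)\geq k\,\limsup_{n\to\infty}n^{-1}\Ent(L_1^n\mid W_1^n).
\]
\end{lemma}

\begin{proof}
Fix $j\geq1$ and cut $\{j+1,\ldots,n-j\}$ into blocks of length $k$. By subadditivity and stationarity,
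\[
\Ent(L_1^n\mid W_1^n)\leq\frac nk\Ent(L_1^k\mid W_{1-j}^{k+j})+(2j+k)\log2.
\]
Divide by $n$, let $n\to\infty$, and then let $j\to\infty$ using martingale convergence.
\end{proof}

We also need a variance bound of Gebelein type (compare Lemma~1 of \citealp{Arcones}).

\begin{lemma}\label{lem-var}
Let $(\bxi_1,\ldots,\bxi_N)$ be a centered Gaussian vector with covariance at most the identity, made of blocks which all have the same invertible covariance $\Sigma_0$. Let $\omega_1,\ldots,\omega_N$ be independent of each other and of this vector. For square integrable $F_k=F_k(\bxi_k,\omega_k)$,
\[
\Var\Big(\sum_kF_k\Big)\leq\|\Sigma_0^{-1}\|\sum_k\Var F_k.
\]
\end{lemma}

\begin{proof}
Put $\kappa=\|\Sigma_0^{-1}\|\geq1$. The variables $F_k-\E[F_k\mid\bxi_k]$ are orthogonal to each other and to all functions of the Gaussian vector, so we may assume that $F_k$ depends on $\bxi_k$ only. Let $R_{kl}=\Sigma_0^{-1/2}\E[\bxi_k\bxi_l^T]\Sigma_0^{-1/2}$. Then $R_{kk}=I$ and $0\leq(R_{kl})_{k,l}\leq\kappa I$. For $q\geq1$, the components of $F_k$ and $F_l$ in the $q$th Wiener chaos have covariance $\langle v_k,R_{kl}^{\otimes q}v_l\rangle$ for suitable tensors $v_k$. The block matrix with entries $(\kappa\delta_{kl}I-R_{kl})\otimes R_{kl}^{\otimes(q-1)}$ is positive semidefinite, being a principal submatrix of a Kronecker product of such matrices. Hence $(R_{kl}^{\otimes q})_{k,l}\leq\kappa I$, and it remains to sum over $q$.
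\end{proof}

\subsection{Main results}

We begin with the impossibility result, which requires no regularity of $h$.

\begin{theorem}\label{thm-loss}
Assume that $\int_{-\pi}^\pi\lambda^2/f(\lambda)\,d\lambda<\infty$. Then every Borel function $h$ that is not essentially injective is lossy for $Y$.
\end{theorem}

\begin{proof}
We shall modify $Y$ at random without changing $h(Y)$, through rare pairs of adjacent changes which almost cancel. The random choices create more entropy than the resulting change of covariance can account for. The excess is a lower bound for the uncertainty that $h(Y)$ leaves about $Y$.

\medskip\noindent\emph{Step 1: a spectral estimate.} Let $g=\min(f,1)$. Then $u=\lambda^2/g$ is integrable and $J:=\int|1-z|^2g^{-1}dm<\infty$. We claim that
\begin{equation}\label{Phi}
\Phi(\varepsilon):=\int\log(1+\varepsilon/g)\,dm=o(\varepsilon^{1/3})\quad\text{as }\varepsilon\to0.
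\end{equation}
Put $t=\varepsilon^{1/3}$. The set $\{|\lambda|>t\}$ contributes at most $t\int_{|\lambda|>t}(t/\lambda)^2u\,dm$, which is $o(t)$ by dominated convergence. By the bound $\log(1+x)\leq4x^{1/4}$ and H\"older's inequality, its complement contributes at most
\[
4t^{3/4}\Big(\int_{|\lambda|\leq t}u\,dm\Big)^{1/4}\Big(\int_{|\lambda|\leq t}|\lambda|^{-2/3}dm\Big)^{3/4}=o(t).
\]

\medskip\noindent\emph{Step 2: reduction to binary labels.} Realize $Y$ as $\xi+\zeta$, where $\xi$ and $\zeta$ are independent centered stationary Gaussian processes with spectral densities $g$ and $f-g$. Using auxiliary i.i.d.\ variables independent of $(\xi,\zeta)$, draw $\widetilde Y_i$ from the conditional law of $Y_0$ given $h(Y_0)=x$, evaluated at $x=h(Y_i)$. The law $\mu$ of $(Y_0,\widetilde Y_0)$ is invariant under the exchange of coordinates. It is not carried by the diagonal, because $h$ is not essentially injective. Set
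\[
W_i=\big(\min(Y_i,\widetilde Y_i),\ \max(Y_i,\widetilde Y_i),\ \zeta_i\big),\qquad
L_i=\I_{Y_i>\widetilde Y_i},\qquad \Delta_i=\widetilde Y_i-Y_i.
\]
Since $h(\widetilde Y_i)=h(Y_i)$ almost surely, $W$ determines $h(Y)$. Moreover $L_i$ is a function of $(Y_i,W_i)$. Thus $\Ent(Y_1^k\mid h(Y))\geq\Ent(L_1^k\mid W)$, and by Lemma~\ref{lem-loc} it suffices to prove that
\begin{equation}\label{goal}
\limsup_{n\to\infty}n^{-1}\Ent(L_1^n\mid W_1^n)>0.
\end{equation}

\medskip\noindent\emph{Step 3: the modification.} Choose $R$ such that the event $\Omega_i=\{|Y_i|\leq R,\ |\widetilde Y_i|\leq R,\ \Delta_i\neq0\}$ has positive probability. Below, $c$ and $C$ are positive constants depending only on $f$, $h$ and $R$. For $0<\eta\leq R$, call the block $\{2k-1,2k\}$ \emph{eligible} if $\Omega_{2k-1}$ and $\Omega_{2k}$ occur and $|\Delta_{2k-1}+\Delta_{2k}|\leq\eta$. The probability $p$ of this event satisfies
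\begin{equation}\label{peta}
p\geq c\eta.
\end{equation}
Indeed, the measure $\alpha=P(\Omega_0,\Delta_0\in\cdot)$ is symmetric and is carried by at most $5R/\eta$ disjoint intervals $I_j$ of length $\eta$. Under $\mu\otimes\mu$, eligibility has probability at least
\[
\sum_j\alpha(I_j)\alpha(-I_j)=\sum_j\alpha(I_j)^2\geq\frac{\alpha(\RR)^2\eta}{5R}.
\]
The law of $(Y_1,\widetilde Y_1,Y_2,\widetilde Y_2)$ has a density with respect to $\mu\otimes\mu$, which is a positive continuous function of $(Y_1,Y_2)$. This gives \eqref{peta}.

Let $\theta\in(0,1)$ and let $n$ be even. In each eligible block, toss an independent coin and, with probability $\theta$, exchange $Y_i$ and $\widetilde Y_i$ at both sites. Denote the new variables by $Y_i',\widetilde Y_i',L_i'$, and let $\chi_k$ be the indicator that block $k$ was modified. The sequence $W$ is unchanged, and $\E\chi_k=p\theta$. From now on, $Y,Y',L,L',W,\xi,\zeta$ are restricted to $\{1,\ldots,n\}$. With $(e_i)$ the canonical basis and $w_k=e_{2k-1}-e_{2k}$, we have
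\begin{equation}\label{D}
D:=Y'-Y=\sum_{k=1}^{n/2}(U_kw_k+V_ke_{2k}),\qquad|U_k|\leq2R\chi_k,\quad|V_k|\leq\eta\chi_k,
\end{equation}
where $U_k=\chi_k\Delta_{2k-1}$ and $V_k=\chi_k(\Delta_{2k-1}+\Delta_{2k})$. Each exchange alters the labels of its block. Hence
\begin{equation}\label{gain}
\Ent(L'\mid W)\geq\Ent(L'\mid Y,\widetilde Y,\zeta)\geq\frac n2\,p\,\theta\log\frac1\theta.
\end{equation}

\medskip\noindent\emph{Step 4: an entropy inequality.} A subscript $\zeta$ indicates conditioning on $\zeta$. Let $P_\zeta$ and $P_\zeta'$ be the conditional laws of $(Y_i,\widetilde Y_i)_{i\leq n}$ and $(Y_i',\widetilde Y_i')_{i\leq n}$, and let $\KL$ denote relative entropy with respect to $\mu^{\otimes n}$. Put $\Sigma=T_n(g)$ and $\Sigma'=\Cov_\zeta(Y')$. The density of $P_\zeta$ with respect to $\mu^{\otimes n}$ depends only on the first coordinates, which are standard Gaussian under $\mu^{\otimes n}$. Therefore
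\[
\KL(P_\zeta)=\tfrac12\big(\E_\zeta\|Y\|^2-n-\log\det\Sigma\big).
\]
Projecting on the first coordinates, and using that Gaussian laws maximize differential entropy for a given covariance, we also get
\[
\KL(P_\zeta')\geq\tfrac12\big(\E_\zeta\|Y'\|^2-n-\log\det\Sigma'\big).
\]
The unordered pairs have the same law under $P_\zeta$ and $P'_\zeta$. Under $\mu^{\otimes n}$, given these pairs, all their distinct orderings are equally likely. The chain rule for relative entropy thus yields
\[
\KL(P_\zeta')-\KL(P_\zeta)=\Ent_\zeta(L\mid W)-\Ent_\zeta(L'\mid W).
\]
In particular, $\KL(P'_\zeta)$ is finite and $\Sigma'$ is invertible. Average over $\zeta$, and use \eqref{gain} and $\E\|Y'\|^2-\E\|Y\|^2\geq-nR^2p\theta$. We obtain
\begin{equation}\label{entineq}
\Ent(L\mid W)\geq\frac n2\,p\,\theta\Big(\log\frac1\theta-R^2\Big)-\frac12\,\E\log\frac{\det\Sigma'}{\det\Sigma}.
\end{equation}

\medskip\noindent\emph{Step 5: the change of covariance.} Let $\varepsilon=p\eta^2$, $N=(\Sigma+\varepsilon I)^{-1}$ and $\Lambda_n=\log\det(I+\varepsilon\Sigma^{-1})$. Applying $\log x\leq x-1$ to the eigenvalues of $N\Sigma'$ gives
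\begin{equation}\label{logdet}
\log\frac{\det\Sigma'}{\det\Sigma}\leq\Lambda_n+\tr(N\Sigma')-n.
\end{equation}
Let $\bxi_k$ and $\mathbf D_k$ be the $k$th blocks of $\xi$ and $D$, and let $\Sigma_0=T_2(g)$. Given $\zeta$, the vector $\mathbf D_k$ is a function of $\bxi_k$ and of the auxiliary variables and the coin of block $k$. Regressing $\xi$ on $\bxi_k$, we find
\[
\Sigma'=\Sigma+K\Sigma+\Sigma K^T+\Cov_\zeta(D),
\]
where $K$ is block diagonal with blocks $K_k=\E_\zeta[\mathbf D_k\bxi_k^T]\Sigma_0^{-1}$. We bound the corresponding traces in turn.

First, $\tr(N\Sigma)\leq n$. Next, $\|\Sigma N\|\leq1$, so that $|\tr(NK\Sigma)|\leq2\sum_k\|K_k\|$, and the transposed term has the same trace. The indicator $\chi_k$ depends on $(\xi,\zeta)$ only through $(Y_{2k-1},Y_{2k})$, and $\E[\,\|\bxi_k\|\mid Y_{2k-1},Y_{2k}]$ is bounded on $[-R,R]^2$. Hence
\[
\E\|K_k\|\leq C\,\E[\chi_k\|\bxi_k\|]\leq Cp\theta.
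\]
Finally, since $\Sigma\leq I$, Lemma~\ref{lem-var} applies conditionally on $\zeta$ to $x^TD$, for every $x\in\RR^n$. Together with \eqref{D}, it gives the matrix inequality
\[
\E\Cov_\zeta(D)\leq Cp\theta\Big(\sum_kw_kw_k^T+\eta^2I\Big).
\]
Writing $\widehat x=\sum_jx_jz^j$, we have
\[
w_k^TNw_k\leq w_k^T\Sigma^{-1}w_k=\sup_x\,(2x^Tw_k-x^T\Sigma x)
\leq\sup_x\int\big(2|\widehat x|\,|1-z|-|\widehat x|^2g\big)dm\leq J.
\]
Moreover $p\theta\eta^2\tr N\leq\varepsilon\tr N\leq\Lambda_n$, because $x/(1+x)\leq\log(1+x)$. The expectation of \eqref{logdet} is therefore at most $C(np\theta+\Lambda_n)$.

By Szeg\H{o}'s theorem, $\Lambda_n/n\to\Phi(\varepsilon)$. Inequality \eqref{entineq} now shows that the left side of \eqref{goal} is at least
\[
p\,\Big(\frac\theta2\log\frac1\theta-C\theta-C\,\frac{\Phi(p\eta^2)}{p}\Big).
\]
Fix $\theta$ so small that the first two terms in the bracket have a positive sum. By \eqref{peta}, $(p\eta^2)^{1/3}\leq Cp$, so that the third term tends to $0$ with $\eta$ by \eqref{Phi}. This proves \eqref{goal}.
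\end{proof}

We turn to recovery. We say that a sequence \emph{determines} $Y$ if $Y$ is almost surely a measurable function of it, and that it \emph{determines $\pm Y$} if this holds for $Y$ multiplied by one random sign. The function may depend on $f$.

\begin{theorem}\label{thm-rec}
Let $b\in\RR$, $Z_i=|Y_i-b|$ and $q=\exp\big(-b^2/(4\|f\|_\infty)\big)$, with $q=1$ if $f$ is unbounded. Assume that $q\,\Theta(f)<1$. Then $Z$ determines $\pm Y$ if $b=0$, and $Z$ determines $Y$ if $b\neq0$. Moreover, for some constant $C$ and all $n$,
\begin{equation}\label{entup}
\Ent(Y_1^n\mid Z_1^n)\leq\delta_n/2+C.
\end{equation}
\end{theorem}

The proof is a Peierls-type argument for two conditionally independent copies, a device also used by \citet{Garban}. The weight of a configuration is controlled by the Bhattacharyya bound of detection theory \citep{Kailath}. The key point is that Lemma~\ref{lem-pred} bounds this weight by a product over runs.

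\begin{proof}
Let $s_i=\sign(Y_i-b)$ and let $\varpi$ be the conditional law of $s_1^n$ given $Z_1^n$. For $A\subset\{1,\ldots,n\}$ and $y\in\RR^n$, let $y^A$ be $y$ with the signs reversed on $A$. If $\varphi$ denotes the density of $(Y_i-b)_{i\leq n}$, then splitting $\RR^n$ into orthants gives
\[
\mathcal B(A):=\E\sum_{s\in\{\pm1\}^n}\sqrt{\varpi(s)\varpi(s^A)}=\int_{\RR^n}\sqrt{\varphi(y)\varphi(y^A)}\,dy.
\]
Put $\Sigma=T_n(f)$. The means of the two Gaussian densities differ by $2b\I_A$, and the average of their covariance matrices is block diagonal, with blocks the principal submatrices $\Sigma_A$ and $\Sigma_{A^c}$. Gaussian integration yields
\begin{equation}\label{bhatt}
\mathcal B(A)=\Big(\frac{\det\Sigma}{\det\Sigma_A\det\Sigma_{A^c}}\Big)^{1/2}\exp\Big(-\frac{b^2}2\,\I^T\Sigma_A^{-1}\I\Big).
\end{equation}

Split $\{1,\ldots,n\}$ into \emph{runs}, the maximal intervals on which $\I_A$ is constant. Let $k=k(A)$ be their number and $\ell_1,\ldots,\ell_k$ their lengths. Since $\Sigma_A\leq\|f\|_\infty I$ and $2|A|\geq k-1$, the exponential in \eqref{bhatt} is at most $q^{k-1}$.

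Next, $\det\Sigma_A\det\Sigma_{A^c}$ is a product over the runs. The factor of a run is the determinant of its conditional covariance given the earlier runs of the same class, $A$ or $A^c$. For a run $\{i+1,\ldots,i+\ell\}$, these earlier runs do not contain $i$. Conditioning on all of $(Y_j)_{j<i}$ can only reduce the covariance, so that by Lemma~\ref{lem-pred} the factor is at least $G(f)^\ell S_\ell(f)$. Consequently,
\[
\mathcal B(A)\leq e^{\delta_n/2}\,q^{k-1}\prod_{j=1}^kS_{\ell_j}(f)^{-1/2}.
\]
Choose $t>1$ such that $tq\Theta(f)<1$. Each sequence of lengths corresponds to two sets $A$, and hence
\begin{equation}\label{sumA}
\sum_At^{k(A)}\mathcal B(A)\leq\frac2q\,e^{\delta_n/2}\sum_{k\geq1}\big(tq\Theta(f)\big)^k=Ce^{\delta_n/2}.
\end{equation}
Two applications of Jensen's inequality give
\[
\Ent(Y_1^n\mid Z_1^n)\leq\E\log\Big(\sum_s\sqrt{\varpi(s)}\Big)^2\leq\log\sum_A\mathcal B(A),
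\]
which proves \eqref{entup}.

Given $Z_1^n$, draw $s'$ from $\varpi$ independently of $s_1^n$. Let $\mathcal A$ be the set where they differ and let $k_n=k(\mathcal A)$. Since $P(\mathcal A=A)=\E\sum_s\varpi(s)\varpi(s^A)\leq\mathcal B(A)$, we deduce from \eqref{sumA} that
\begin{equation}\label{runs}
\E\,t^{k_n}\leq Ce^{\delta_n/2}.
\end{equation}
In particular, $\E k_n=o(n)$ by \eqref{delta}. On the other hand, $k_n-1$ counts the indices $i<n$ such that $s_is_{i+1}\neq s_i's_{i+1}'$. By stationarity,
\[
\E k_n-1=\frac12\sum_{i=1}^{n-1}\E\Var(s_is_{i+1}\mid Z_1^n)\geq\frac{n-1}2\,\E\Var(s_0s_1\mid Z).
\]
The last expectation must vanish. Thus all the products $s_is_{i+1}$, and with them all the variables $s_0(Y_i-b)$, are functions of $Z$. This is the claim for $b=0$. If $b\neq0$, the averages of these variables converge in $L^2$ to $-s_0b$, which determines $s_0$.
\end{proof}

Write $\Theta_d=\Theta(|1-z|^{2d})$ for $d>0$. Here $\phi_j=d(d+1)\cdots(d+j-1)/j!$ is nondecreasing in $d$ and is of order $j^{d-1}$. Hence $\Theta_d$ is nonincreasing in $d$, and it is finite for $d>3/2$.

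\begin{corollary}\label{cor-three}
Assume that $f(\lambda)/|\lambda|^\gamma$ is bounded away from $0$ and $\infty$, where $\gamma>-1$.\\
$(i)$ If $\gamma<3$, every $h$ that is not essentially injective is lossy for $Y$.\\
$(ii)$ If $\gamma>3$, then $(|Y_i-b|)_{i\in\ZZ}$ determines $Y$ for all $|b|$ large enough.
\end{corollary}

\begin{proof}
Part $(i)$ follows from Theorem~\ref{thm-loss}. If $\gamma>3$, then $f$ is bounded and $\Theta(f)\leq C\Theta_{\gamma/2}<\infty$ by \eqref{compare}, so that Theorem~\ref{thm-rec} applies for large $|b|$.
\end{proof}

We do not settle the borderline case $\gamma=3$, which does not occur for the filters of Section~3.

\subsection{Examples}

For the third differences of a Gaussian white noise, $\phi_j=\binom{j+2}2$. With $x=\ell+2$, an induction gives
\[
S_\ell=\frac{x(x^2-1)(3x^2-2)}{60}\geq\frac{x^5}{20}(1-x^{-2})^2.
\]
Keeping the terms $S_1=10$, $S_2=46$, $S_3=146$ and using the convexity of $x^{-5/2}$ for the others, we get
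\begin{equation}\label{theta3}
\Theta_3\leq\frac1{\sqrt{10}}+\frac1{\sqrt{46}}+\frac1{\sqrt{146}}+\frac{36}{35}\sqrt{20}\int_{11/2}^\infty x^{-5/2}dx<0.547+0.238<0.79.
\end{equation}
This moving average of order three is therefore determined by its moduli, up to one sign.

In the opposite direction, $\Ent(Y_1^n\mid|Y_1|,\ldots,|Y_n|)$ is the difference between the differential entropies of $Y_1^n$ and of its moduli (see \citealp{Geiger}). The first is at least $\frac n2\log(2\pi eG(f))$. By subadditivity, the second is at most $\frac n2\log(2\pi e)-n\log2$. The difference is at least $\frac n2\log(4G(f))$, and Lemma~\ref{lem-loc} shows that, for a process with variance~1,
\begin{equation}\label{quarter}
G(f)>1/4\quad\Longrightarrow\quad|\cdot|\text{ is lossy for }Y.
\end{equation}
This can happen for any $\gamma$, so that the shift $b$ cannot be dropped from Corollary~\ref{cor-three}$(ii)$.

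\section{Recovery of the fractional Brownian motion from its absolute discrete variations}

\subsection{Recovery of the path and Fisher information}

Let $X=(X(i))_{i\in\ZZ}$ be a sampled fBm and let $\fa=(a_0,\ldots,a_M)$ be a real filter with transfer function $a(z)=\sum_ja_jz^j$. The filter has order $\nu\geq1$ if $a(z)=(1-z)^\nu\widetilde a(z)$ with $\widetilde a(1)\neq0$. We call it \emph{regular} if $\widetilde a$ has no zero on the unit circle. Differences and Daubechies wavelet filters are regular. The filtered series $X^\fa(i)=\sum_ja_jX(i-j)$ is stationary. By the classical formula for the spectrum of the increments of $X$, its spectral density with respect to $m$ is
\begin{equation}\label{spec}
f^\fa=\sigma^2\,\Gamma(2H+1)\sin(\pi H)\,|\widetilde a(z)|^2\,|1-z|^{2d}\,r_H,\qquad d=\nu-H-\tfrac12,
\end{equation}
where
\[
r_H(\lambda)=\sum_{k\in\ZZ}\Big|\frac{2\sin(\lambda/2)}{\lambda+2k\pi}\Big|^{2H+1}.
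\]
The function $r_H$ is positive, periodic and Lipschitz, and $r_{1/2}=1$. This identity gives the first bound below. The second follows by keeping only the term $k=0$:
\begin{equation}\label{rH}
r_H\leq1\ \text{ for }H\geq1/2,\qquad G(r_H)\geq(e/\pi)^{2H+1}\ \text{ for all }H.
\end{equation}
We write $\widetilde X^\fa$ for $X^\fa$ normalized to variance~1, and $\Theta(\fa,H)=\Theta(f^\fa)$. Every statement about $|X^\fa|$ applies equally to $|X^\fa|^\beta$ and $\log|X^\fa|$, which generate the same $\sigma$-field.

\begin{proposition}\label{prop-fbm}
Let $H\in(0,1)$ and let $\fa$ be a regular filter of order $\nu$.\\
$(i)$ If $\nu\leq2$, every $h$ that is not essentially injective is lossy for $\widetilde X^\fa$.\\
$(ii)$ If $\nu\geq3$, then $|\widetilde X^\fa-b|$ determines $X$ for all $|b|$ large enough.\\
$(iii)$ If $\Theta(\fa,H)<1$, then $|X^\fa|$ determines $\pm X$. Moreover, the conditional entropy of $n$ consecutive values of $X^\fa$ given their moduli is $O(\log n)$.
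\end{proposition}

\begin{proof}
By \eqref{spec}, Corollary~\ref{cor-three} applies with $\gamma=2\nu-2H-1$, which is smaller than $3$ for $\nu\leq2$ and larger than $3$ for $\nu\geq3$. The series $X^\fa$ is obtained from the increments of $X$ by a filter whose transfer function is nonzero almost everywhere. The two series therefore have the same closed linear span, and recovering $X^\fa$ or $\pm X^\fa$ amounts to recovering $X$ or $\pm X$. In view of Theorem~\ref{thm-rec}, it only remains to prove that $\delta_n=O(\log n)$ in case $(iii)$. There $\nu\geq3$ by $(i)$, so that $d>0$.

We use the strong Szeg\H{o} theorem \citep[Chapter~6]{Simon}: if $g$ is even and $\log g$ is periodic and Lipschitz, then $\det T_n(g)/G(g)^n$ is nondecreasing and tends to $\exp\sum_{k\geq1}kc_k(g)^2<\infty$. Write $f^\fa=|1-z|^{2d}r$, where $\log r$ is Lipschitz. For $n\geq2$, set $t=1-1/n$ and $g=t^{-d}|1-tz|^{2d}r$. Since $|1-tz|^2\geq t|1-z|^2$, we have $f^\fa\leq g$, while $G(g)=t^{-d}G(f^\fa)$. Hence
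\[
\delta_n\leq-nd\log t+\sum_{k\geq1}k\Big(c_k(r)-\frac{dt^k}k\Big)^2\leq C+2d^2\log\frac1{1-t^2}=O(\log n).\qedhere
\]
\end{proof}

In case $(iii)$, discarding the signs also costs no Fisher information asymptotically. Let $\mathcal I_n$ and $\mathcal I_n^\fa$ be the Fisher information matrices for $\vartheta=(H,\sigma)$ of the samples $(X(i))_{1\leq i\leq n}$ and $(|X^\fa(i)|)_{M<i\leq n}$. It is known that
\begin{equation}\label{fisher}
\frac1n\,\mathcal I_n\longrightarrow\mathcal I:=\frac12\int(\nabla_\vartheta\log f^\fa)(\nabla_\vartheta\log f^\fa)^T\,dm,
\end{equation}
see \citet[Theorem~2.3 and Section~4]{Cohen}. The limit does not depend on $\fa$.

\begin{proposition}\label{prop-fisher}
If $\fa$ is regular and $\Theta(\fa,H)<1$, then $\mathcal I_n^\fa/n\to\mathcal I$.
\end{proposition}

\begin{proof}
Write $Y=X^\fa$ and $f=f^\fa$, which is bounded, and let $\mathbf Z$ be the vector of observed moduli. Fix $x\in\RR^2$ and set $\psi=x^T\nabla_\vartheta\log f$. Let $\Psi_n$ be $n^{-1/2}$ times the score of the complete sample in the direction $x$. The score of $\mathbf Z$ is the conditional expectation of the complete score, so that
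\[
n^{-1}x^T(\mathcal I_n-\mathcal I_n^\fa)x=\E\Var(\Psi_n\mid\mathbf Z).
\]
For a cosine polynomial $v(\lambda)=\sum_{j=0}^{j_0}v_j\cos(j\lambda)$, put
\[
Q_n=n^{-1/2}\sum_{j=0}^{j_0}v_j\sum_{M<i\leq n-j}Y_iY_{i+j}.
\]
Wick's formula gives $\Var Q_n\to2\int v^2f^2dm$. Moreover,
\[
\Cov(\Psi_n,Q_n)=n^{-1/2}x^T\nabla_\vartheta\E Q_n\to\int vf\psi\,dm.
\]
With \eqref{fisher}, this yields $\Var(\Psi_n-Q_n)\to\frac12\int(\psi-2vf)^2dm$.

Let $Q_n'$ be computed from a conditionally independent copy of the signs given $\mathbf Z$, and let $k_n$ be the number of runs, as in the proof of Theorem~\ref{thm-rec}. The product $Y_iY_{i+j}$ is the same for both copies when $i$ and $i+j$ lie in the same run. Thus $|Q_n-Q_n'|\leq Cn^{-1/2}k_n\max_iY_i^2$. By \eqref{runs} and $\delta_n=O(\log n)$, we have $\E k_n^4=O(\log^4n)$. Also $\E\max_iY_i^8=O(\log^4n)$. Hence
\[
2\,\E\Var(Q_n\mid\mathbf Z)=\E(Q_n-Q_n')^2=O(n^{-1}\log^4n),
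\]
and therefore
\[
\limsup_{n\to\infty}\E\Var(\Psi_n\mid\mathbf Z)\leq\int(\psi-2vf)^2dm.
\]
Since $f$ is bounded and positive almost everywhere, the functions $vf$ are dense among the even functions of $L^2(m)$. The right side can thus be made arbitrarily small.
\end{proof}

\subsection{A short study of the usual filters}

The Daubechies filter $d4$, used in the simulations of \citet{CK}, has two vanishing moments. By Proposition~\ref{prop-fbm}$(i)$, taking moduli after this filter loses a positive entropy per observation for every $H$. The next result gives filters to which Propositions~\ref{prop-fbm}$(iii)$ and~\ref{prop-fisher} apply.

\begin{proposition}\label{prop-filters}
We have $\Theta(\fa,H)<1$ in each of the following cases.
\begin{itemize}
\item[(a)] $a(z)=(1-z)^\nu$, with $\nu\geq5$ and $H$ arbitrary, or $\nu=4$ and $H\leq1/2$, or $\nu=3$ and $H$ small enough.
\item[(b)] $H$ is arbitrary and $a(z)=(1-z)^3(1-tz)^2$, with $t_0(H)<t<1$ for some $t_0(H)<1$.
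\item[(c)] $H$ is arbitrary and $\fa$ is a Daubechies wavelet filter with $\nu\geq\nu_0(H)$ vanishing moments.
\end{itemize}
In contrast, if $a(z)=(1-z)^3$ and $H$ is close enough to $1$, then $|\cdot|$ is lossy for $\widetilde X^\fa$.
\end{proposition}

\begin{proof}
(a) Suppose first that $H\geq1/2$ and $\nu\geq5$. Then $d\geq3$, and \eqref{compare}, \eqref{rH} and \eqref{theta3} give
\[
\Theta(\fa,H)\leq(\pi/e)^{3/2}\,\Theta_3<1.25\times0.79<1.
\]
Now let $H\leq1/2$. The increments of $X$ have correlations $\rho_H(k)\leq0$ for $k\geq1$. Their normalized spectral density is $1-u$, where $u=2\sum_{k\geq1}|\rho_H(k)|\cos(k\lambda)$ satisfies $|u|\leq u(0)\leq1$. Put $y=2|\rho_H(1)|=2-4^H$ and define $\tau\in[0,1)$ by $y=2\tau/(1+\tau^2)$. Each Fourier coefficient of $u^j$ is at least the corresponding coefficient of $(y\cos\lambda)^j$. Expand $-\log(1-su)$ in powers of $s$, and let $s\uparrow1$ using $|\log(1-su)|\leq|\log(1-u)|$. We obtain
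\[
-c_k(1-u)\geq-c_k(1-y\cos\lambda)=\tau^k/k.
\]
As $f^\fa$ is proportional to $|1-z|^{2\nu-2}(1-u)$, its coefficients $\phi_j$ are at least those of $(1-z)^{1-\nu}(1-\tau z)^{-1}$. For $\nu\geq4$ this gives $\Theta(\fa,H)\leq\Theta_3<1$. For $\nu=3$ it gives $\Theta(\fa,H)\leq\Theta(|1-z|^4|1-\tau z|^2)$. When $H\to0$ we have $\tau\to1$, and this bound tends to $\Theta_3$ by dominated convergence, since $\Theta_2<\infty$.

(b) As $t\uparrow1$, each $S_\ell(f^\fa)$ converges to its value for the fifth differences. Let $d=5/2-H>3/2$. By \eqref{compare} and the positivity of the coefficients of $(1-tz)^{-2}$, we have $S_\ell(f^\fa)\geq c\,S_\ell(|1-z|^{2d})$, with $c>0$ independent of $t\in[0,1)$ and $\ell$. Dominated convergence and (a) give the result.

(c) Put $s=\sin^2(\lambda/2)$. For these filters \citep[Chapter~6]{Daubechies}, $|a(z)|^2$ is proportional to
\[
\Pi_\nu(s)=s^\nu P_\nu(s),\qquad P_\nu(s)=\sum_{k<\nu}\binom{\nu-1+k}k(1-s)^k\in[1,4^\nu].
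\]
The number $\Pi_\nu(s)$ is the probability of at least $\nu$ successes in $2\nu-1$ Bernoulli trials with parameter $s$. Hence $\nu^{-1}\log\Pi_\nu(s)$, which lies between $\log s$ and $0$, converges to
\[
\log(4s(1-s))\,\I_{s<1/2}=\log(\sin^2\lambda)\,\I_{|\lambda|<\pi/2}.
\]
It follows that $c_1(f^\fa)\sim-2\nu/\pi$ and $c_2(f^\fa)=O(\nu)$. Since $\phi_1=-c_1$ and $\phi_2=c_1^2/2-c_2$,
\[
\sum_{\ell\leq4\nu}S_\ell^{-1/2}\leq\frac1{|\phi_1|}+\frac{4\nu}{|\phi_2|}=O(1/\nu).
\]
For the other terms, apply \eqref{compare} with $r=P_\nu r_H$ and use $d\geq\nu-2$. For some $c>0$ depending only on $H$,
\[
S_\ell^{1/2}\geq c\,2^{-\nu}\binom{\ell+\nu-3}{\nu-3}\geq c\,2^{-\nu}(\ell/\nu)^{\nu-3}.
\]
Thus $\sum_{\ell>4\nu}S_\ell^{-1/2}=O(2^{-\nu})$, and $\Theta(\fa,H)\to0$ as $\nu\to\infty$.

It remains to prove the last assertion. The third differences of $X$ have variance $\sigma^2(15-6\cdot4^H+9^H)$. By \eqref{spec} and \eqref{rH}, the spectral density $f$ of $\widetilde X^\fa$ satisfies
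\[
G(f)\geq\Big(\frac e\pi\Big)^{2H+1}\frac{\Gamma(2H+1)\sin(\pi H)}{15-6\cdot4^H+9^H}
\ \xrightarrow[H\to1]{}\ \Big(\frac e\pi\Big)^3\frac{2\pi}{24\log4-9\log9}>0.3.
\]
We conclude with \eqref{quarter}.
\end{proof}

\begin{remark}
By Propositions~\ref{prop-fbm} and~\ref{prop-filters}(b), for every $H$, the smallest order of a regular filter whose moduli determine $\pm X$ is exactly three. Among plain differences, our bounds leave undecided the third differences for intermediate values of $H$ and the fourth differences for $H>1/2$. Our results concern the information contained in the moduli and do not provide a fast reconstruction algorithm.
\end{remark}

\end{document}
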